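\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\G{\mathsf{G}}
\def\Gh{\widehat{\mathsf{G}}}
\def\D{\mathsf{D}}
\def\F{\mathsf{F}}
\def\K{\mathsf{K}}
\def\T{\mathsf{T}}
\def\I{\mathsf{I}}
\def\U{\mathsf{U}}
\def\Fc{\mathcal{F}}
\def\Ec{\mathcal{E}}
\def\zt{\widetilde{z}}
\def\hh{\widehat{h}}
\def\gh{\widehat{\nabla}}
\def\eps{\varepsilon}
\def\FA{\textsc{FA-RED}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{FA-RED: An Asynchronous Block Parallel Method with\\ Optimal Dependence on the Data-Fidelity, the Denoiser, and the Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularization by denoising (RED) recovers an image as a zero of the operator $\G=\nabla g+\tau(\I-\D)$, where $g$ is convex and $L$-smooth and $\D$ is a nonexpansive denoiser. The Async-RED algorithm seeks such a zero by updating $b$ blocks asynchronously with delays up to $\lambda$. Its best squared residual over $t$ updates is $O(1/t)$ with batch gradients and $O(1/\sqrt t)$ with minibatches. We propose \emph{fast asynchronous RED} (\FA). Under the same assumptions, its expected squared residual with batch gradients is of order $(b+\lambda)^4L^2/t^4+(b+\lambda)^2\tau^2/t^2$. The data-fidelity thus enters at the rate $1/t^4$, compared with $1/t^2$ for accelerated asynchronous fixed-point methods. Minibatches of size $w$ add a term of order $b/(wt)$, times a factor at most $\log^3(2+L/\tau)$, whatever the delay. We prove that no randomized algorithm can improve any of the three terms, apart from this logarithmic factor.
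\end{abstract}

\section{Introduction}

RED~\cite{red} reconstructs an image $x\in\R^n$ by balancing the gradient of a data-fidelity term $g$ against the residual of a denoiser $\D$. It looks for a zero of
\begin{equation}\label{eq:G}
\G(x)=\nabla g(x)+\tau(x-\D(x)),\qquad g=\frac1\ell\sum_{j=1}^\ell g_j,\qquad \tau>0.
\end{equation}
For large problems, Sun, Liu, Sun, Wohlberg, and Kamilov~\cite{async} introduced Async-RED. Each core updates one of $b$ image blocks from $w$ sampled components $g_j$, using an iterate that may be $\lambda$ updates old. Let $L$ be the smoothness constant of the $g_j$, let $\nu^2$ bound the variance of their gradients, let $R_0$ bound the initial distance to a solution, and put $\Lambda=L+2\tau$. With the best admissible stepsize, Theorems~1 and~2 of~\cite{async} give
\begin{equation}\label{eq:old}
\min_{k<t}\E\|\G(x^k)\|^2=O\bigg(\frac{b(1+\lambda)\Lambda^2R_0^2}{t}+\Lambda R_0\nu\sqrt{\frac{b(1+\lambda)}{wt}}\bigg).
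\end{equation}
For batch gradients, the method of Nguyen-Trung and Tran-Dinh~\cite{afaso} has since improved the rate to $O((b+\lambda)^2\Lambda^2R_0^2/t^2)$. Both results treat $\G$ as a generic cocoercive operator, although one of its two parts is a gradient.

We use this structure to obtain a faster method. The output $\widehat x$ of \FA\ after $t$ block updates satisfies
\begin{equation}\label{eq:new}
\E\|\G(\widehat x)\|^2=O\bigg(\frac{(b+\lambda)^4L^2R_0^2}{t^4}+\frac{(b+\lambda)^2\tau^2R_0^2}{t^2}+\log^3\Big(2+\frac L\tau\Big)\frac{b\nu^2}{wt}\bigg).
\end{equation}
We also prove a lower bound with the same three terms and no logarithm. In the batch setting, this determines the minimax rate in all of $b,\lambda,L,\tau,R_0,t$ up to an absolute constant. In the minibatch setting, it does so up to a factor that stays bounded as $t\to\infty$. Table~\ref{tab} compares the resulting iteration counts.

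\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
 & Batch gradients & Extra cost with minibatches\\
\midrule
Async-RED~\cite{async} & $b(1+\lambda)\Lambda^2R_0^2/\epsilon^2$ & $b(1+\lambda)\Lambda^2R_0^2\nu^2/(w\epsilon^4)$\\
Block variant of~\cite{afaso} & $(b+\lambda)\Lambda R_0/\epsilon$ & not covered\\
Theorem~\ref{th:H} & $(b+\lambda)\Lambda R_0/\epsilon$ & $b\nu^2/(w\epsilon^2)$\\
Theorem~\ref{th:main} (main result) & $(b+\lambda)\big(\sqrt{LR_0/\epsilon}+\tau R_0/\epsilon\big)$ & $\log^3(2+L/\tau)\,b\nu^2/(w\epsilon^2)$\\
Theorem~\ref{th:low} (lower bound) & $(b+\lambda)\big(\sqrt{LR_0/\epsilon}+\tau R_0/\epsilon\big)$ & $b\nu^2/(w\epsilon^2)$\\
\bottomrule
\end{tabular}
\caption{Block updates needed for $\E\|\G\|^2\le\epsilon^2$, up to absolute constants, when $\epsilon/(\Lambda R_0)$ is below a small absolute constant.}
\label{tab}
\end{table}

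\section{Background}

\textbf{Regularization by denoising.} Practical denoisers need not come from any regularizer~\cite{reehorst}. Accuracy is therefore measured by the residual $\|\G(x)\|$, as in~\cite{bcred,async}, and Nesterov's method~\cite{nesterov} cannot be applied to $\G$ as a whole.

\medskip\noindent
\textbf{Asynchronous parallel methods.} Asynchronous block updates for nonexpansive maps were analyzed in~\cite{arock}, and more sharply in~\cite{fj}. The closest work to ours is~\cite{afaso}. It obtains the count in Table~\ref{tab} for consistent reads, and replaces $b+\lambda$ by $b+\lambda+\lambda^{3/2}/\sqrt b$ in its model of inconsistent reads. It also treats variance reduction at a cost depending on $\ell$, which we do not pursue. Acceleration under delays for convex minimization is studied in~\cite{a2bcd,fang,dream}. We borrow virtual iterates from~\cite{mania} and the numbering of updates by their reads from~\cite{asaga}. That delays need not affect the noise term was shown for stochastic gradient descent in~\cite{ass,stich}.

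\medskip\noindent
\textbf{Making the residual small.} Halpern's iteration~\cite{halpern} has squared residual $O(1/t^2)$~\cite{lieder}, and a serial block method with this rate, based on differences of operator values, appears in~\cite{arcog}. For serial stochastic problems, the rate $O(1/t^2+\log^p(t)/t)$ is known with $p=3$~\cite{rain} and with $p=2$~\cite{ikm}. The latter paper also discusses a near-optimal method of Diakonikolas for samplewise nonexpansive maps. Lee and Kim~\cite{leekim} combine anchoring with a recursive estimator of the kind in~\cite{storm,root} and obtain $O(1/t)$ for both the deterministic and the noise term. They also show that the optimal forms of the two terms are incompatible for general monotone problems. That result does not apply here, since every sampled RED operator is cocoercive.

\medskip\noindent
\textbf{Other related work.} Separate rates for a gradient and a monotone operator were obtained in~\cite{clo}, for the gap function of a serial method. Our outer loop is the recursive regularization of Allen-Zhu~\cite{az}, developed further in~\cite{foster,rain,loz,jlz}. Our inner loops query running averages, as in~\cite{anytime}, and one of them uses a gradient difference that is a form of Hessian-driven damping~\cite{attouch}. The lower bound uses Nesterov's chain~\cite{nesterov} and the random rotations with flat regions of~\cite{ws}. Censor and Shehu~\cite{censor} proved a delayed lower bound for monotone problems with a gated chain and a radial projection. Our bound for the $\tau$ term is a block version of that construction.

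Our main technical contribution is Lemma~\ref{le:N}. It shows that damping of strength proportional to $b+\lambda$ preserves acceleration in $L$ under block sampling, delays, noise, and a denoiser that is not a gradient.

\section{Fast Asynchronous RED}

Write $x=(x_1,\dots,x_b)$, and let $\U_i\U_i^\top$ be the orthogonal projection onto block $i$. Iteration $k$ draws a block $i_k$ and indices $j_1,\dots,j_w$, all uniformly and independently, and defines
\[
\gh_kg=\frac1w\sum_{s=1}^w\nabla g_{j_s},\qquad \Gh_k=\gh_kg+\tau(\I-\D).
\]
The batch setting is the case $\gh_kg=\nabla g$, for which $\nu=0$.

The cores share a vector $z$, and iterations are numbered in the order of their reads. Both of our routines have the form
\begin{equation}\label{eq:z}
z^1=x^0,\qquad z^{k+1}=z^k-\gamma\,\U_{i_k}\U_{i_k}^\top\hh^k,\qquad \zt^k_i=z_i^{k-\Delta_{k,i}},
\end{equation}
where $\zt^k$ is the value read at iteration $k$ and $\Delta_{k,i}$ is the delay of its $i$th block. Only block $i_k$ of the direction $\hh^k$ is computed, at the cost of at most twice the evaluations in an Async-RED update. Supplement~\ref{sup:mem} explains how to maintain the averages below while writing a single block.

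\subsection{A Single-Loop Routine}

The first routine is designed so that the conditional means of its directions add up to $t\,\G(x^t)$, whatever the delays are.

\begin{algorithm}[H]
\caption{Routine $\mathsf H(x^0,\gamma,t)$}
\begin{algorithmic}[1]
\FOR{\textbf{global} $k=1,\dots,t$}
\STATE read $\zt^k$ and set $x^k=\frac1k\sum_{s=1}^k\zt^s$
\STATE update $z$ by~\eqref{eq:z} with $\hh^k=k\,\Gh_k(x^k)-(k-1)\,\Gh_k(x^{k-1})$
\ENDFOR
\STATE \textbf{return} $x^t$
\end{algorithmic}
\end{algorithm}
With one block, no delay, and batch gradients, this is Halpern's iteration for $\I-\gamma\G$.

\subsection{Accelerating the Data-Fidelity Term}

Put $\rho=100(b+\lambda)$. The second routine approximates the zero of $\G(x)+\mu(x-c)$ for given $\mu>0$ and $c\in\R^n$. It evaluates the gradient at a weighted average and the denoiser at the read itself. The bracketed term is the damping.

\begin{algorithm}[H]
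\caption{Routine $\mathsf N(x^0,\mu,c,t)$}
\begin{algorithmic}[1]
\STATE \textbf{setup:} $\gamma=32b/(\mu t^2)$ and $\K(x)=\tau(x-\D(x))+\mu(x-c)$
\FOR{\textbf{global} $k=1,\dots,t$}
\STATE read $\zt^k$ and set $x^k=\frac{2}{k(k+1)}\sum_{s=1}^ks\,\zt^s$
\STATE update $z$ by~\eqref{eq:z} with $\hh^k=k\gh_kg(x^k)+\rho\big[k\gh_kg(x^k)-(k-1)\gh_kg(x^{k-1})\big]+(k+\rho)\K(\zt^k)$
\ENDFOR
\STATE \textbf{return} $x^t$
\end{algorithmic}
\end{algorithm}

\FA\ calls $\mathsf N$ with doubling values of $\mu$ and switches to $\mathsf H$ once $\mu$ is of order $(b+\lambda)\Lambda/t$. Switching this early keeps the number of stages bounded as $t\to\infty$.

\begin{algorithm}[H]
\caption{\FA}
\begin{algorithmic}[1]
\STATE \textbf{input:} $x^0$ and a budget $t$. Set $q=t/(400\rho)$. If $q<1$, \textbf{return} $\widehat x=x^0$.
\STATE \textbf{setup:} $\mu_s=2^{s-1}(L/q^2+2\tau/q)$, \ $J=\min\{s\ge1:\mu_s\ge\Lambda/q\}$, \ $v_0=c_1=x^0$
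\FOR{$s=1,\dots,J$}
\STATE $t_s=\lceil64\rho(1+2^{-(s-1)/2}q)+\rho q/J\rceil$
\STATE $v_s=\mathsf N(v_{s-1},\mu_s,c_s,t_s)$ and $c_{s+1}=(c_s+v_s)/2$
\ENDFOR
\STATE add $\frac{\mu_J}2\|x-c_J\|^2$ to every $g_j$ and set $\gamma=b/(5(b+\lambda)(\Lambda+\mu_J))$
\STATE \textbf{return} $\widehat x=\mathsf H(v_J,\gamma,t-\sum_st_s)$
\end{algorithmic}
\end{algorithm}
Each call resets $z$. Updates still in progress from the previous call are dropped, so no core waits for them. The method needs neither $R_0$ nor $\nu$.

\section{Convergence Analysis of \FA}

Each of the following assumptions is implied by the setting of~\cite{async}.

\begin{assumption}\label{as:delay}
The delays satisfy $0\le\Delta_{k,i}\le\min\{\lambda,k-1\}$. There is a filtration $(\Fc_k)$ such that the $\Delta_{k,i}$ are $\Fc_k$-measurable, while the draws of iteration $k$ are $\Fc_{k+1}$-measurable and independent of $\Fc_k$.
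\end{assumption}
The delays may depend arbitrarily on earlier blocks and minibatches. The consistent reads of~\cite{async} are the case in which $\Delta_{k,i}$ does not depend on $i$.

\begin{assumption}\label{as:zero}
There is a point $x^*$ with $\G(x^*)=0$ and $\|x^0-x^*\|\le R_0$.
\end{assumption}
Only one solution has to be near $x^0$, so the solution set may be unbounded.

\begin{assumption}\label{as:data}
\textbf{(a)} Each $g_j$ is convex with an $L$-Lipschitz gradient. \textbf{(b)} For every $x$, $\E\|\gh_kg(x)-\nabla g(x)\|^2\le\nu^2/w$.
\end{assumption}

\begin{assumption}\label{as:den}
The denoiser satisfies $\|\D(x)-\D(y)\|\le\|x-y\|$ for all $x,y$.
\end{assumption}

We begin with the single-loop routine, which forms the last stage of \FA.

\begin{theorem}\label{th:H}
Under Assumptions~\ref{as:delay}--\ref{as:den}, Routine $\mathsf H$ with $0<\gamma\le b/(5(b+\lambda)\Lambda)$ satisfies, for every $t\ge1$,
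\[
\E\|\G(x^t)\|^2\le\frac{6b^2R_0^2}{\gamma^2t^2}+\frac{30b\nu^2}{wt}.
\]
Assumption~\ref{as:data}(b) is needed only at $x=x^*$.
\end{theorem}
At the largest stepsize, the first term is $150(b+\lambda)^2\Lambda^2R_0^2/t^2$. Unlike the fixed-stepsize bound of~\cite{async}, this bound concerns the last iterate and has no error floor. Our main result improves its dependence on $L$.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, under Assumptions~\ref{as:delay}--\ref{as:den} and for every $t\ge1$, \FA\ uses at most $t$ block updates and satisfies
\[
\E\|\G(\widehat x)\|^2\le C\left[\frac{(b+\lambda)^4L^2R_0^2}{t^4}+\frac{(b+\lambda)^2\tau^2R_0^2}{t^2}+\log^3\Big(2+\min\Big\{\frac L\tau,\frac t{b+\lambda}\Big\}\Big)\frac{b\nu^2}{wt}\right].
\]
\end{theorem}
For batch gradients and $t\ge b+\lambda$, this is smaller than the bound of~\cite{afaso} by a factor of order $\min\{\Lambda/\tau,\,t/(b+\lambda)\}^2$. Delays of order $b$ cost only a constant factor.

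To state the lower bound, define a \emph{delayed block algorithm} as any randomized procedure of the following kind. At step $k=1,\dots,t$, it chooses a block $i$, at most $w$ components $j$, and at most three points of $\R^n$. The reply consists of block $i$ of $\D$ and of the chosen $\nabla g_j$ at these points, and may be used from step $k+\lambda+1$ on. The output $\widehat x$ may use all replies. Async-RED and our methods are of this kind when every delay is maximal.

\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ with the following property. Fix $L,\tau,R_0>0$, $\nu\ge0$, and integers $b,w\ge1$, $\lambda\ge0$, $t\ge b+\lambda$. For suitable $n$ and $\ell$, there is a distribution over problems satisfying Assumptions~\ref{as:zero}--\ref{as:den} on which every delayed block algorithm has
\[
\E\|\G(\widehat x)\|^2\ge c\left[\frac{(b+\lambda)^4L^2R_0^2}{t^4}+\frac{(b+\lambda)^2\tau^2R_0^2}{t^2}+\min\Big\{\frac{b\nu^2}{wt},\Lambda^2R_0^2\Big\}\right].
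\]
\end{theorem}
The minimum is necessary because $\|\G(x^0)\|\le\Lambda R_0$. In the hard problems, all zeros of $\G$ lie within $R_0$ of $x^0$, as~\cite{async} requires.

\medskip\noindent
\textbf{Remark 1.} Among bounds uniform in $n$ and $\ell$, the three theorems determine the minimax rate up to an absolute constant in each of these cases: $\nu=0$; $L=O(\tau)$; and $t\ge w(b+\lambda)^2L^2R_0^2/(b\nu^2)$. In the remaining case, the gap is at most the logarithmic factor of Theorem~\ref{th:main}. We do not know whether some such factor is necessary.

\medskip\noindent
\textbf{Remark 2.} The delay bound can be enforced instead of assumed. On $n_c$ cores of arbitrary speeds, letting free cores repeat overdue jobs gives Theorems~\ref{th:H} and~\ref{th:main} with $\lambda=O(n_c\log(2n_c))$, using at most $2t$ jobs (Proposition~\ref{pr:help}).

\medskip
The proofs are given in the supplement.

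\section{Conclusion}

We have shown that the data-fidelity, the denoiser, and the sampling noise limit asynchronous RED at three different rates, namely $1/t^4$, $1/t^2$, and $1/t$, and that the delay enters only through $b+\lambda$. The results are theoretical. We report no experiments, and the constant in Theorem~\ref{th:main} is large and has not been optimized. Reducing that constant and settling the logarithmic factor are natural next steps.

\appendix
\section*{Supplementary Material}

Supplement~\ref{sup:mem} describes the use of the shared memory, Supplement~\ref{sup:proof} proves the theorems, and Supplement~\ref{sup:mono} lists the standard facts on monotone operators that we use.

\section{Memory Access and Unbounded Delays}\label{sup:mem}

One way to realize~\eqref{eq:z} is to keep a counter and, for each block, a queue and a log. A core starts a job with one short atomic operation. It increments the counter to $k$, draws $i_k$ and a seed for the minibatch, and appends $k$ to the queue of block $i_k$. When it finishes, it stores its update in that queue and, holding only that block's lock, applies all finished updates at the head of the queue. Updates to a block are therefore applied in order, and no core waits for another's computation. If each job $s$ is returned before job $s+\lambda+1$ starts, all delays are at most $\lambda$.

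A write to block $i$ reads the counter value $m$ and is visible to the jobs $k>m$. It logs $m$, the new value $v$, and $\sum_{s\le m}a_s\zt^s_i$, where $a_s=1$ in $\mathsf H$ and $a_s=s$ in $\mathsf N$. Job $k$ uses the last entry with $m<k$. Since $\zt_i^s=v$ for $m<s\le k$, it recovers $\zt^k_i$, $x_i^k$, and $x_i^{k-1}$ in time proportional to the block size. The read of job $k$ is fixed before its draws have any effect, as Assumption~\ref{as:delay} requires.

The next statement uses the balancing argument for the Write-All problem~\cite{ks}. It treats the bookkeeping as instantaneous and allows arbitrary computation times.

\begin{proposition}\label{pr:help}
Let $W$ be the least positive integer with $W\ge n_c(1+\ln W)$. The jobs can be assigned to $n_c$ cores so that no core idles, Assumption~\ref{as:delay} holds with $\lambda=2W$, and $t$ iterations start at most $2t$ jobs, counting copies.
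\end{proposition}
\begin{proof}
Group the iterations into consecutive windows of length $W$. Open window $m$ only when all jobs of window $m-2$ are finished, which bounds the delays by $2W$. A core that cannot start a new job copies an unfinished job of window $m-2$ on which the fewest cores are working. The copy has the same read and the same draws, and the first result returned is used.

Order the jobs of a window by finishing time, and consider the $u$th from the end. When its last copy started, at least $u$ jobs of the window were unfinished and none of its earlier executions had returned. Hence it was copied at most $n_c/u$ times. A window thus causes at most $n_c(1+\ln W)\le W$ copies, and only fully started windows cause any.
\end{proof}

\section{Proofs}\label{sup:proof}

For sequences of random vectors, write
\[
\ip{a}{a'}_t=\sum_{k=1}^t\E\ip{a^k}{a'^k},\qquad \|a\|_t^2=\ip aa_t,\qquad (a^\sharp)^k=ka^k-(k-1)a^{k-1}.
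\]
In the upper bounds all random vectors take finitely many values, so all expectations exist. The points $z^k$, $\zt^k$, and $x^k$ are $\Fc_k$-measurable. Put
\[
h^k=\E[\hh^k\mid\Fc_k],\qquad e^k=\zt^k-z^k,\qquad \xi^k=\U_{i_k}\U_{i_k}^\top\hh^k-h^k/b.
\]
Since $i_k$ is uniform and independent of $(\Fc_k,\hh^k)$, the $\xi^k$ are martingale differences, and
\begin{equation}\label{eq:xi}
\E\|\xi^k\|^2\le\E\|\U_{i_k}\U_{i_k}^\top\hh^k\|^2=\E\|\hh^k\|^2/b.
\end{equation}

\subsection{Proof of Theorem~\ref{th:H}}

We need two lemmas, which apply to both routines. The first accounts for the delays.

\begin{lemma}\label{le:delay}
Let Assumption~\ref{as:delay} hold. For every sequence $a$ and every fixed $y\in\R^n$,
\begin{align}
|\ip ae_t|&\le\gamma\Big[\frac{2\lambda}b\|a\|_t^2+\frac\lambda{2b}\|h\|_t^2+\frac32\|\hh\|_t^2\Big],\label{eq:cross}\\
\frac b{2\gamma}\E\|z^{t+1}-y\|^2+\ip h{\zt-y}_t&\le\frac b{2\gamma}\|x^0-y\|^2+\gamma\Big[2\|\hh\|_t^2+\frac{5\lambda}{2b}\|h\|_t^2\Big].\label{eq:energy}
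\end{align}
\end{lemma}
\begin{proof}
Let $I_k=\{s\ge1:k-\lambda\le s<k\}$. Each $s$ belongs to at most $\lambda$ of these sets. By~\eqref{eq:z}, $e=e'+e''$, where
\[
e'^k_i=\frac\gamma b\sum_{s=k-\Delta_{k,i}}^{k-1}h_i^s,\qquad e''^k_i=\gamma\sum_{s=k-\Delta_{k,i}}^{k-1}\xi_i^s.
\]
The Cauchy--Schwarz inequality gives $\|e'^k\|^2\le\gamma^2\lambda b^{-2}\sum_{s\in I_k}\|h^s\|^2$, so $\|e'\|_t\le\gamma(\lambda/b)\|h\|_t$.

For fixed $k$ and $i$, consider the martingale $M_r=\sum_{s\in I_k,\,s<r}\xi_i^s$ for $r\le k$. Whatever the delay is, $\|e''^k_i\|\le\gamma(\|M_k\|+\max_r\|M_r\|)$. Doob's inequality $\E\max_r\|M_r\|^2\le4\E\|M_k\|^2$ yields
\[
\E\|e''^k_i\|^2\le9\gamma^2\sum_{s\in I_k}\E\|\xi_i^s\|^2.
\]
Summing over $i$ and $k$ and using~\eqref{eq:xi}, we obtain
\[
\|e\|_t\le\gamma\big[(\lambda/b)\|h\|_t+3\sqrt{\lambda/b}\,\|\hh\|_t\big].
\]
The Cauchy--Schwarz and Young inequalities now give~\eqref{eq:cross}. Next, expanding $\|z^{k+1}-y\|^2$, taking expectations, and summing gives
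\[
\frac b{2\gamma}\E\|z^{t+1}-y\|^2+\ip h{z-y}_t=\frac b{2\gamma}\|x^0-y\|^2+\frac\gamma2\|\hh\|_t^2.
\]
Add $\ip he_t$ to both sides and apply~\eqref{eq:cross} with $a=h$ to get~\eqref{eq:energy}.
\end{proof}

The second lemma shows that the operation $\sharp$ preserves cocoercivity.

\begin{lemma}\label{le:sharp}
Let $\T$ be $1/\kappa$-cocoercive, and put $u^k=x^k-y$ and $p^k=\T(x^k)-\T(y)$. Then
\begin{equation}\label{eq:sharp}
\ip{p^\sharp}{u^\sharp}_t=t\,\E\ip{p^t}{u^t}+\sum_{k=1}^tk(k-1)\,\E\ip{p^k-p^{k-1}}{u^k-u^{k-1}}.
\end{equation}
Every term on the right is nonnegative, and $\|p^\sharp\|_t^2\le\kappa\ip{p^\sharp}{u^\sharp}_t$.
\end{lemma}
\begin{proof}
For any four vectors, comparing coefficients shows that
\begin{equation}\label{eq:four}
\ip{kp-(k-1)p'}{ku-(k-1)u'}=k\ip pu-(k-1)\ip{p'}{u'}+k(k-1)\ip{p-p'}{u-u'}.
\end{equation}
Summing gives~\eqref{eq:sharp}, and also the same formula with $p$ in place of $u$. Cocoercivity compares the two formulas term by term.
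\end{proof}

We now prove the theorem. Take $\T=\G$ and $y=x^*$. In Routine $\mathsf H$ we have $h=p^\sharp$ and $\zt-x^*=u^\sharp$. Let $Q=\ip h{\zt-x^*}_t$. By Proposition~\ref{pr:mono}, $\G$ and every $\Gh_k$ are $1/\Lambda$-cocoercive. Lemma~\ref{le:sharp} gives $Q\ge0$ and
\begin{equation}\label{eq:h}
\|h\|_t^2\le\Lambda Q.
\end{equation}
For fixed $x$, the moment $M(x)=\E\|\Gh_k(x)\|^2$ does not depend on $k$, and
\[
M(x)\le2\E\|\Gh_k(x)-\Gh_k(x^*)\|^2+2\E\|\Gh_k(x^*)\|^2\le2\Lambda\ip{\G(x)}{x-x^*}+2\nu^2/w.
\]
By~\eqref{eq:four} and the cocoercivity of $\Gh_k$,
\[
\E[\|\hh^k\|^2\mid\Fc_k]\le kM(x^k)-(k-1)M(x^{k-1})+\Lambda k(k-1)\ip{p^k-p^{k-1}}{u^k-u^{k-1}}.
\]
The terms in $M$ telescope, so~\eqref{eq:sharp} implies
\begin{equation}\label{eq:hh}
\|\hh\|_t^2\le2\Lambda Q+2t\nu^2/w.
\end{equation}
Multiply~\eqref{eq:energy} by $2\gamma/b$, add $\gamma^2\|\hh\|_t^2/b$ to both sides, and use~\eqref{eq:h} and~\eqref{eq:hh} on the right:
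\[
\E\|z^{t+1}-x^*\|^2+\frac{\gamma^2}b\|\hh\|_t^2\le R_0^2-\frac\gamma b\Big[2-5\gamma\Lambda\Big(2+\frac\lambda b\Big)\Big]Q+\frac{10\gamma^2t\nu^2}{bw}.
\]
The bracket is nonnegative by the choice of $\gamma$. Finally, $\sum_{k\le t}h^k=t\,\G(x^t)$, so~\eqref{eq:z} gives
\[
\frac{\gamma t}b\,\G(x^t)=(x^0-x^*)-(z^{t+1}-x^*)-\gamma\sum_{k=1}^t\xi^k.
\]
By~\eqref{eq:xi} and the orthogonality of martingale differences,
\[
\frac{\gamma^2t^2}{b^2}\E\|\G(x^t)\|^2\le3\Big[R_0^2+\E\|z^{t+1}-x^*\|^2+\frac{\gamma^2}b\|\hh\|_t^2\Big]\le6R_0^2+\frac{30\gamma^2t\nu^2}{bw}.
\]
This proves Theorem~\ref{th:H}.\qed

\subsection{Proof of Theorem~\ref{th:main}}

The key step is a contraction estimate for Routine $\mathsf N$.

\begin{lemma}\label{le:N}
Let Assumptions~\ref{as:delay}, \ref{as:data}, and~\ref{as:den} hold, and let $y$ be the zero of $\nabla g+\K$. If $t\ge8\rho\sqrt{L/\mu}$ and $t\ge64\rho(1+2\tau/\mu)$, then Routine $\mathsf N$ satisfies
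\[
\E\|x^t-y\|^2\le\frac1{16}\|x^0-y\|^2+\frac{48^2\,b\nu^2}{\mu^2wt}.
\]
\end{lemma}
\begin{proof}
The operator $\K$ is $\mu$-strongly monotone and $1/\kappa$-cocoercive with $\kappa=2\tau+\mu$. Put $\beta=\rho\gamma/b=32\rho/(\mu t^2)$. The hypotheses give
\begin{equation}\label{eq:par}
t\ge\rho,\qquad 2\beta\rho L\le1,\qquad 2\beta t\kappa\le1,\qquad \gamma(1+\lambda/b)=\beta/100.
\end{equation}
Let $u^k=x^k-y$ and $p^k=\nabla g(x^k)-\nabla g(y)$. Since $\nabla g(y)+\K(y)=0$, we can write $h=P+B+S$ with
\[
P^k=kp^k,\qquad B^k=\rho(P^k-P^{k-1})=\rho\,(p^\sharp)^k,\qquad S^k=(k+\rho)\big(\K(\zt^k)-\K(y)\big).
\]
For $A\in\{P,B,S\}$, let $Q_A=\ip A{\zt-y}_t$. Define
\[
\Ec=\frac b{2\gamma}\E\|z^{t+1}-y\|^2+Q_B+Q_S,\qquad V=\frac{4t^3\nu^2}w.
\]

\emph{Step 1: $Q_P$, $Q_B$, and $Q_S$ are nonnegative.} The definition of $x^k$ gives
\begin{equation}\label{eq:avg}
\zt^k-y=u^k+\tfrac{k-1}2(u^k-u^{k-1})=\tfrac12u^k+\tfrac12(u^\sharp)^k.
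\end{equation}
Let $\phi_k=g(x^k)-g(y)-\ip{\nabla g(y)}{u^k}$ and $\psi_k=\ip{p^k}{u^k}-\phi_k$. By convexity, both are nonnegative, and $\phi_l\ge\phi_k+\ip{p^k}{u^l-u^k}$ for all $k,l$. The first form in~\eqref{eq:avg} therefore yields
\[
\ip{P^k}{\zt^k-y}\ge\tfrac{k(k+1)}2\phi_k-\tfrac{k(k-1)}2\phi_{k-1},
\]
so $Q_P\ge0$. Convexity also gives $\ip{p^{k-1}}{u^k}\le\phi_k+\psi_{k-1}$, and hence
\[
\ip{(p^\sharp)^k}{u^k}\ge k\psi_k-(k-1)\psi_{k-1}.
\]
Thus $\ip{p^\sharp}u_t\ge0$. With $Y=\ip{p^\sharp}{u^\sharp}_t$, the second form in~\eqref{eq:avg} gives $Q_B\ge\rho Y/2$. Lemma~\ref{le:sharp} for $\T=\nabla g$ and~\eqref{eq:par} then imply
\begin{equation}\label{eq:B}
\|B\|_t^2\le\rho^2LY\le Q_B/\beta.
\end{equation}
Cocoercivity of $\K$ gives the first bound below. Strong monotonicity and Jensen's inequality give the second:
\begin{equation}\label{eq:S}
\|S\|_t^2\le2t\kappa Q_S\le Q_S/\beta,\qquad Q_S\ge\mu\sum_{k=1}^tk\,\E\|\zt^k-y\|^2\ge\frac{\mu t^2}2\E\|u^t\|^2.
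\end{equation}

\emph{Step 2: the sampling error.} The part of $\hh^k$ that depends on the minibatch is
\[
(k+\rho)\gh_kg(x^k)+\rho(k-1)\big(\gh_kg(x^k)-\gh_kg(x^{k-1})\big).
\]
The conditional variance of the first summand is at most $4t^2\nu^2/w$. Since $\gh_kg$ is $1/L$-cocoercive, that of the second is at most $\rho^2Lk(k-1)\ip{p^k-p^{k-1}}{u^k-u^{k-1}}$. By~\eqref{eq:sharp} and~\eqref{eq:B},
\begin{equation}\label{eq:var}
\|\hh\|_t^2\le\|h\|_t^2+2V+2\rho^2LY\le\|h\|_t^2+2V+2\Ec/\beta.
\end{equation}

\emph{Step 3: the damping controls $P$.} Since $P^0=0$, summation by parts gives
\[
\sum_{k=1}^t\ip{P^k-P^{k-1}}{z^k-y}=\ip{P^t}{z^{t+1}-y}+\sum_{k=1}^t\ip{P^k}{z^k-z^{k+1}}.
\]
Here $P^k$ is $\Fc_k$-measurable and $\E[z^k-z^{k+1}\mid\Fc_k]=\gamma h^k/b$. Therefore
\[
Q_B=\rho\,\E\ip{P^t}{z^{t+1}-y}+\beta\ip P{P+B+S}_t+\ip Be_t.
\]
We apply three elementary bounds:
\begin{gather*}
\ip PB_t\ge\tfrac\rho2\E\|P^t\|^2,\qquad \ip P{P+S}_t\ge\tfrac12\|P\|_t^2-\tfrac12\|S\|_t^2,\\
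\rho\ip{P^t}{z^{t+1}-y}+\tfrac{\beta\rho}2\|P^t\|^2\ge-\tfrac b{2\gamma}\|z^{t+1}-y\|^2.
\end{gather*}
Together with~\eqref{eq:S}, they give $\beta\|P\|_t^2\le2\Ec+2|\ip Be_t|$. Since $\beta(\|B\|_t^2+\|S\|_t^2)\le\Ec$, it follows that
\[
\beta\|h\|_t^2\le3\beta\big(\|P\|_t^2+\|B\|_t^2+\|S\|_t^2\big)\le9\Ec+6|\ip Be_t|.
\]
By~\eqref{eq:cross} with $a=B$, followed by~\eqref{eq:B}, \eqref{eq:var}, and the last identity in~\eqref{eq:par},
\[
|\ip Be_t|\le\tfrac3{100}\Ec+\tfrac3{200}\beta\|h\|_t^2+3\gamma V.
\]
Combining the last two displays yields
\begin{equation}\label{eq:H}
\beta\|h\|_t^2\le11\Ec+20\gamma V.
\end{equation}

\emph{Step 4: conclusion.} Use~\eqref{eq:energy} and $Q_P\ge0$, then~\eqref{eq:var} and~\eqref{eq:par}, and finally~\eqref{eq:H}:
\[
\Ec\le\frac b{2\gamma}\|x^0-y\|^2+\frac{\beta\|h\|_t^2}{40}+\frac{\Ec}{25}+4\gamma V\le\frac b{2\gamma}\|x^0-y\|^2+\frac\Ec2+\frac92\gamma V.
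\]
Thus $Q_S\le\Ec\le(b/\gamma)\|x^0-y\|^2+9\gamma V$. By~\eqref{eq:S},
\[
\E\|u^t\|^2\le\frac{2b}{\gamma\mu t^2}\|x^0-y\|^2+\frac{72\gamma t\nu^2}{\mu w}.
\]
Substituting $\gamma=32b/(\mu t^2)$ proves the lemma.
\end{proof}

We now prove the theorem. If $q<1$, then $\|\G(x^0)\|\le\Lambda R_0\le(L/q^2+2\tau/q)R_0$, which suffices. Assume that $q\ge1$.

\emph{The budget.} Since $\Lambda/(q\mu_1)=\Lambda/(L/q+2\tau)$, we have
\begin{equation}\label{eq:J}
J\le2+\log_2\min\{q,\,1+L/(2\tau)\}\le2q.
\end{equation}
Hence $\sum_st_s\le65\rho J+219\rho q+\rho q\le350\rho q$, which leaves at least $50\rho q=t/8$ iterations for $\mathsf H$. Both $\sqrt{L/\mu_s}$ and $2\tau/\mu_s$ are at most $2^{-(s-1)/2}q$, so Lemma~\ref{le:N} applies at every stage. Moreover, $t_s\ge t/(400J)$.

\emph{The regularized zeros.} Let $\F_s(x)=\G(x)+\mu_s(x-c_s)$ and let $y_s$ be its zero. Put $\F_0=\G$ and $y_0=x^*$. For $0\le s<J$, the difference $\F_{s+1}(x)-\F_s(x)$ is a positive multiple of $x-v_s$. Set $a=v_s-y_{s+1}$ and $a'=y_{s+1}-y_s$. Then $\F_s(y_{s+1})$ is a positive multiple of $a$, and monotonicity of $\F_s$ gives $\ip a{a'}\ge0$. Consequently,
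\begin{equation}\label{eq:move}
\|v_s-y_{s+1}\|\le\|v_s-y_s\|,\qquad\|a-a'\|\le\|v_s-y_s\|.
\end{equation}
From $\G(y_s)=\mu_s(c_s-y_s)$ we get $\G(y_1)=\mu_1(v_0-y_1)$ and $\G(y_{s+1})-\G(y_s)=\mu_s(a-a')$ for $s\ge1$. Also, $\F_J(\widehat x)=\G(\widehat x)-\G(y_J)+\mu_J(\widehat x-y_J)$, so monotonicity of $\G$ gives $\|\G(\widehat x)-\G(y_J)\|\le\|\F_J(\widehat x)\|$. Therefore
\begin{equation}\label{eq:split}
\|\G(\widehat x)\|\le\mu_1R_0+\sum_{s=1}^{J-1}\mu_s\|v_s-y_s\|+\|\F_J(\widehat x)\|.
\end{equation}

\emph{The errors.} Let $\delta_s=(\E\|v_s-y_s\|^2)^{1/2}$, $\eta=\nu\sqrt{b/(wt)}$, and $\mu_0=\mu_1/2$. Apply Lemma~\ref{le:N} conditionally on the history before stage $s$, which determines $v_{s-1}$ and $y_s$. With~\eqref{eq:move}, this gives
\[
\mu_s\delta_s\le\tfrac12\mu_{s-1}\delta_{s-1}+960\sqrt J\,\eta,\qquad\text{and hence}\qquad\sum_{s=1}^J\mu_s\delta_s\le\tfrac12\mu_1R_0+1920J^{3/2}\eta.
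\]
The operator $\F_J$ has the form~\eqref{eq:G} with $L+\mu_J$ in place of $L$ and the same $\nu$. Since $\Lambda+\mu_J\le2q\mu_J$, a conditional application of Theorem~\ref{th:H} gives
\[
\E\|\F_J(\widehat x)\|^2\le\frac{150(b+\lambda)^2(2q\mu_J)^2}{(50\rho q)^2}\,\delta_J^2+240\eta^2\le(\mu_J\delta_J+16\eta)^2.
\]
Minkowski's inequality in~\eqref{eq:split} now yields
\[
\big(\E\|\G(\widehat x)\|^2\big)^{1/2}\le\frac32\Big(\frac L{q^2}+\frac{2\tau}q\Big)R_0+1936J^{3/2}\eta.
\]
The theorem follows from $q=t/(40000(b+\lambda))$ and~\eqref{eq:J}.\qed

\subsection{Proof of Theorem~\ref{th:low}}

We give one distribution for each of the three terms. The distribution for the largest term then proves the theorem. Throughout, $x^0=0$. For the first two terms, take $\ell=1$, let every block be $\R^d$, and set
\[
N=\Big\lceil\frac{4t}{b+\lambda}\Big\rceil\le\frac{5t}{b+\lambda},\qquad\eps=\frac1{76N^3},\qquad r=\frac{R_0}{\sqrt b},\qquad\alpha=\frac r{\sqrt N}.
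\]
Let $U=(u_1,\dots,u_N)$ be an orthonormal tuple in $\R^d$. Call $x\in\R^d$ \emph{$p$-blind} if $|\ip{u_j}x|\le\eps\|x\|$ for all $j>p$. A family of maps $\T_U$ is a \emph{chain} if, for each $0\le p<N$, it agrees at all $p$-blind points with a measurable family $\T_U^{(p)}$ that depends on $U$ only through $u_1,\dots,u_{p+1}$. For $p\ge N$, put $\T_U^{(p)}=\T_U$.

\begin{lemma}\label{le:chain}
Let $\T$ be a chain and let $U^1,\dots,U^b$ be independent uniformly random orthonormal tuples. Suppose that a query to block $i$ at $x$ reveals only $\T_{U^i}(x_i)$. If $d$ is large enough, then for every delayed block algorithm, with probability at least $1/2$, at least $b/2$ blocks satisfy $|\ip{u_N^i}{\widehat x_i}|\le\eps\|\widehat x_i\|$.
\end{lemma}
\begin{proof}
Define the \emph{level} of a query to block $i$ as $0$ if no reply from block $i$ is available to it, and otherwise as one plus the largest level of a query to block $i$ whose reply is available. Define the level of the output in each block in the same way. Consider a \emph{surrogate run}, in which queries of level $p$ are answered with $\T^{(p)}$.

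Fix $i$ and $p<N$. Modify the surrogate run by answering with $0$ every query to block $i$ of level at least $p$. The modified run is a function of the algorithm's seed, the tuples of the other blocks, and $u^i_1,\dots,u^i_p$. Given these, each $u_j^i$ with $j>p$ is uniform on the unit sphere of a subspace of dimension $d-p$. By Markov's inequality, the probability that one of the at most $3t+1$ query and output points of this run fails to be $p$-blind in block $i$ is at most $(3t+1)N/(\eps^2(d-N))$. Every point of level $p$ in block $i$ of the surrogate run also occurs in the modified run, because no altered reply is available when that point is chosen.

Take a union bound over $i$ and $p$. For $d\ge N+2b(3t+1)N^2/\eps^2$, with probability at least $1/2$ every point of the surrogate run is blind at its level. On this event, the true run coincides with the surrogate run, by induction on $k$.

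At least $b/2$ blocks receive at most $2t/b$ queries. In such a block, the output has level at most
\[
\min\Big\{\frac{2t}b,\Big\lceil\frac t{\lambda+1}\Big\rceil\Big\}\le\frac{2t}{\max\{b,\lambda+1\}}<N.\qedhere
\]
\end{proof}

\noindent\textbf{The denoiser term.} Let $\Pi$ be the projection onto the ball of radius $r$ about $0$, and let $\psi(s)=\min\{\alpha,\max\{0,s-\eps r\}\}$. With $s_j=\ip{u_j}{\Pi x}$, define
\[
\T_U(x)=\alpha u_1+\sum_{j=1}^{N-1}\psi(s_j)u_{j+1}.
\]
This map is nonexpansive and takes values in the ball. It therefore has a fixed point, and all its fixed points lie in the ball. It is a chain, since at a $p$-blind point the terms with $j>p$ vanish.

Suppose that $|\ip{u_N}x|\le\eps\|x\|$. Put $\theta=\Pi x-\T_U(x)$, $\theta_j=\ip{u_j}\theta$, and $m_j=\min\{s_j,\alpha\}$. Then
\[
m_1\ge\alpha-|\theta_1|,\qquad m_{j+1}\ge\psi(s_j)-|\theta_{j+1}|\ge m_j-\eps r-|\theta_{j+1}|,\qquad m_N\le\eps r.
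\]
Hence $\sqrt N\|\theta\|\ge\alpha-N\eps r\ge\alpha/2$. Since $\Pi$ is nonexpansive and fixes $\T_U(x)$, we get $\|x-\T_U(x)\|\ge\|\theta\|\ge r/(2N)$.

Take $g=0$ and $\D(x)_i=\T_{U^i}(x_i)$. Lemma~\ref{le:chain} gives
\[
\E\|\G(\widehat x)\|^2\ge\frac b4\Big(\frac{\tau r}{2N}\Big)^2\ge\frac{(b+\lambda)^2\tau^2R_0^2}{400\,t^2}.
\]

\noindent\textbf{The data-fidelity term.} To allow unbounded queries, we let the flat region grow with $\|x\|$. Put $\omega(x)=\sqrt{r^2+\|x\|^2}$, $s_0=\alpha$, and $s_j=\ip{u_j}x$ for $j\ge1$. Define
\[
\chi_j=\max\{0,\,s_{j-1}-s_j-2\eps\omega\},\qquad f_U(x)=\frac12\sum_{j=1}^N\chi_j^2+4N\eps\|x\|^2.
\]
With $u_0=0$, $X=\sum_j\chi_j$, and $\theta=\sum_j\chi_j(u_{j-1}-u_j)$, we have
\begin{equation}\label{eq:grad}
\nabla f_U(x)=\theta-2\eps X\,\nabla\omega+8N\eps x.
\end{equation}
At a $p$-blind point, $\chi_j=0$ for $j\ge p+2$, so $\nabla f_U$ is a chain.

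The gradient is locally Lipschitz. Along any line with unit direction $v$, the second derivative of $f_U$ equals, almost everywhere,
\[
\sum_{j:\,\chi_j>0}\ip{u_{j-1}-u_j-2\eps\nabla\omega}v^2-2\eps X\,v^\top(\nabla^2\omega)v+8N\eps.
\]
The sum lies in $[0,8+8N\eps^2]$, because $\|\nabla\omega\|\le1$ and $\sum_j\ip{u_{j-1}-u_j}v^2\le4$. The middle term lies in $[-4N\eps,0]$, because $\chi_j\le2\omega$ and $0\preceq\nabla^2\omega\preceq\I/\omega$. Thus $f_U$ is $4N\eps$-strongly convex and has a $9$-Lipschitz gradient. At the point $\alpha\sum_ju_j$ its value is $4N\eps r^2$, so its minimizer has norm at most $r$.

Suppose that $|s_N|\le\eps\|x\|$, and let $\Gamma=\|\nabla f_U(x)\|$. Strong convexity gives $\|x\|\le r+\Gamma/(4N\eps)$, so
\[
N\eps\omega\le2N\eps r+\Gamma/4.
\]
We have $\ip{u_j}\theta=\chi_{j+1}-\chi_j$ with $\chi_{N+1}=0$, and hence $X\le N^{3/2}\|\theta\|$. By~\eqref{eq:grad} and $2\eps N^{3/2}\le1/2$, this implies $X\le2N^{3/2}(\Gamma+8N\eps\omega)$. On the other hand, summing the inequalities $\chi_j\ge s_{j-1}-s_j-2\eps\omega$ gives $X\ge\alpha-3N\eps\omega$. Therefore
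\[
\alpha\le2N^{3/2}\Gamma+19N^{3/2}\cdot N\eps\omega\le7N^{3/2}\Gamma+38N^{5/2}\eps r=7N^{3/2}\Gamma+\alpha/2,
\]
which means that $\Gamma\ge r/(14N^2)$.

Take $\D=\I$ and $g(x)=\frac L9\sum_if_{U^i}(x_i)$. Lemma~\ref{le:chain} gives
\[
\E\|\G(\widehat x)\|^2\ge\frac b4\Big(\frac{Lr}{126N^2}\Big)^2\ge\frac{(b+\lambda)^4L^2R_0^2}{6300^2\,t^4}.
\]

\noindent\textbf{The noise term.} Let $\ell=\lceil2wt/b\rceil\le3wt/b$, let every block be $\R^\ell$, and let $e_{ij}$ be the $j$th unit vector of block $i$. Draw independent uniform signs $\sigma_{ij}$, define $a\ge0$ by $ba^2=\min\{\nu^2,\ell\Lambda^2R_0^2\}$, and set
\[
\zeta_j=a\sum_{i=1}^b\sigma_{ij}e_{ij},\qquad g_j(x)=\frac L2\|x\|^2-\ip{\zeta_j}x,\qquad\D=-\I.
\]
Then $\G(x)=\Lambda x-\bar\zeta$, where $\bar\zeta=\frac1\ell\sum_j\zeta_j$. The assumptions hold because $\|\zeta_j\|^2\le\nu^2$ and $\|\bar\zeta\|^2=ba^2/\ell\le\Lambda^2R_0^2$.

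A query to block $i$ of $\nabla g_j$ reveals only $\sigma_{ij}$. After $t$ steps, at least $b\ell-wt\ge b\ell/2$ signs are unseen, and they remain uniform given the seed and all replies. Each unseen sign contributes at least $a^2/\ell^2$ to the conditional expectation of $\|\G(\widehat x)\|^2$. Hence
\[
\E\|\G(\widehat x)\|^2\ge\frac{ba^2}{2\ell}\ge\frac16\min\Big\{\frac{b\nu^2}{wt},\Lambda^2R_0^2\Big\}.
\]
This completes the proof of Theorem~\ref{th:low}.\qed

\section{Facts on Monotone Operators}\label{sup:mono}

An operator $\T$ on $\R^n$ is \emph{$1/\kappa$-cocoercive} if $\|\T(x)-\T(y)\|^2\le\kappa\ip{\T(x)-\T(y)}{x-y}$ for all $x,y$. It is then monotone and $\kappa$-Lipschitz. It is \emph{$\mu$-strongly monotone} if $\ip{\T(x)-\T(y)}{x-y}\ge\mu\|x-y\|^2$ for all $x,y$. The following facts are standard~\cite{bc,nesterov}.

\begin{proposition}\label{pr:mono}
\textbf{(a)} An $L$-Lipschitz gradient of a convex function is $1/L$-cocoercive.
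\textbf{(b)} If $\D$ is nonexpansive, then $\tau(\I-\D)$ is $1/(2\tau)$-cocoercive.
\textbf{(c)} The sum of a $1/\kappa$-cocoercive and a $1/\kappa'$-cocoercive operator is $1/(\kappa+\kappa')$-cocoercive.
\textbf{(d)} A continuous strongly monotone operator on $\R^n$ has exactly one zero.
\end{proposition}
Parts (a)--(c) give the $1/\Lambda$-cocoercivity of $\G$, which is Lemma~1 of~\cite{async}. They apply equally to each $\Gh_k$.

\end{document}
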